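# SoDa: Exact Decentralized Sampling for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

CoLa (He, Bian and Jaggi, 2018) trains a linear model whose features are spread over a network by minimizing a decentralized objective $\mathcal H$. We ask what happens if the nodes sample from $e^{-\mathcal H}$ instead. For Gaussian noise and any separable prior we obtain SoDa, a Markov chain that uses one gossip exchange per step and leaves the Bayesian posterior exactly invariant. For a strongly log-concave posterior with condition number $\kappa$, on a graph with spectral gap $1-\beta$, its relaxation time is $O\big(\kappa+\sqrt{(1+\kappa)/(1-\beta)}\big)$ rounds, independently of the dimension. The cost of the network is therefore additive. For Gaussian priors our analysis is tight on every dataset and every graph. The method samples probit posteriors exactly, and logistic posteriors to any accuracy at a logarithmic extra cost.

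## 1 Introduction

When the features of a dataset belong to different owners, decentralized optimization lets the owners fit a joint model without pooling their data. It returns a point estimate. Credible intervals and predictive uncertainty call for samples from the posterior distribution.

Sampling appears to tolerate decentralization less well than optimization. An optimizer slows down as it converges, so gossip eventually catches up with it and the nodes agree. A sampler never stops moving, and every node always acts on outdated information.

Existing approaches follow two routes. The first accepts a bias and controls it by a small step size or coupling parameter, which slows the chain. The second aggregates over the whole network at every step, which multiplies the number of rounds by the diameter.

**Contributions.** We show that the decentralized objective of CoLa [1] gives a way around both costs. Under the density $e^{-\mathcal H}$, the disagreement between nodes is Gaussian noise that is independent of the model. An algorithm only has to preserve this noise, and it can do so locally. The resulting method, SoDa (**S**ampling **o**n **D**ecentralized D**a**ta), offers:

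- *Exactness:* The posterior is invariant on every graph, with no step size, coordinator or accept–reject step.
- *Additive Network Cost:* The relaxation time is $O(\kappa+\sqrt\Lambda)$ for an explicit $\Lambda\le(1+\kappa)/(1-\beta)$. Once $\kappa\ge 1/(1-\beta)$, this is of the same order as on the complete graph. The prior may be non-smooth or constrained.
- *Tightness:* For every Gaussian posterior and every graph, the best relaxation time of SoDa is $\Theta(\kappa+\sqrt\Lambda)$.

### 1.1 Problem statement

**Setup.** We wish to sample from $\pi\propto e^{-F}$ on $\mathbb R^n$, where
$$F(x):=f(Ax)+\sum_i g_i(x_i),\qquad f(v):=\tfrac1{2\tau}\|v-b\|^2,\qquad A\in\mathbb R^{d\times n}.\tag{A}$$
The $g_i$ may take the value $+\infty$, and $e^{-F}$ has a finite positive integral. Other losses are treated in Section 4. Exactness needs nothing more. The rates need the following.

**Assumption 1.** There is a matrix $Q\succ0$ such that $F(x)-\frac12x^\top Qx$ is convex.

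If the $g_i$ are $\mu$-strongly convex, one may take $Q=\mu I+A^\top A/\tau$. With $\mu=0$ this covers the Bayesian Lasso when $A$ has full column rank.

**Data partitioning.** The columns of $A$ are partitioned among $K\ge2$ nodes. Node $k$ holds the columns $A_{[k]}$ and coefficients $x_{[k]}$ with indices in $\mathcal P_k$, and knows $f$. We put $\sigma_{\max}:=\max_k\|A_{[k]}\|^2$.

**Network topology.** The mixing matrix $W$ is symmetric and doubly stochastic, with second largest eigenvalue $\beta<1$. We assume $W\succeq I/3$. Replacing $W$ by $(2I+W)/3$ ensures this and divides the gap by three. The neighborhood $\mathcal N_k:=\{l:W_{kl}>0\}$ includes $k$. In one round, a node sends one vector in $\mathbb R^d$ to each neighbor. We count rounds, and not local computation.

### 1.2 Related work

Decentralized Langevin methods [2, 3] treat data partitioned by samples. At a constant step size they are biased. Split Gibbs samplers [4, 5] are parallel but target a perturbed posterior. The closest problem setting is that of Hassan et al. [6], who study Bayesian inference with partitioned features. They use a server, and their target equals the posterior only as a tolerance tends to zero. One can also pass $Ax$ around as a token and run an ordinary Gibbs sampler, which is exact but activates one node at a time. We are not aware of an earlier exact sampler for (A) in which all nodes update after each gossip exchange on an arbitrary graph.

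Several ingredients are known. After a change of variables, $e^{-\mathcal H}$ is the noise-splitting model of Feder and Weinstein [7]. With complete averaging and no memory, SoDa is the two-block Gibbs sampler for that model (see [8]), a relative of the proximal sampler [9, 10]. Our Theorem 1 applies the heat-flow argument of [10, 11]. Maggs and Rossetto [12] use a constrained auxiliary field to make Coulomb interactions local. Our message update combines a swap and a reflection, as in Szegedy's walk [13], with partial momentum refreshment [14]. Without noise and local updates it is second-order diffusion [15].

The proof of our main result, Theorem 2, uses the modified $L^2$ method of Dolbeault, Mouhot and Schmeiser [16]. Cao, Lu and Wang [17] showed that convexity gives a square-root speedup for kinetic Langevin dynamics through a Bochner inequality. Closest in technique are Chen, Chewi, Lu and Zhang [18], who adapt a sharpened form of the $L^2$ method, due to Fan, Li and Lu, to a discrete chain built on the proximal sampler. These works concern a single machine. Here we prove a Bochner inequality for a gossip step, which separates the effect of the data from that of the graph. The square-root term in our lower bound comes from the usual argument for lifted chains [19, 20].

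## 2 The decentralized algorithm: SoDa

As in CoLa, node $k$ keeps an estimate $v_k$ of $Ax$. It also keeps offsets $p_{kl}\in\mathbb R^d$, $l\in\mathcal N_k$, which sum to zero. A *fresh split* at node $k$ is the zero-sum family
$$\zeta_{kl}:=e_l-W_{kl}\sum_{j\in\mathcal N_k}e_j,\qquad e_l\sim N(0,K\tau W_{kl}I_d)\ \text{ independent}.$$

> **Algorithm 1: SoDa**
>
> **Input:** memory parameter $\theta\in[0,1)$. Start from $x:=0$, $v_k:=0$, and $(p_{kl})_l$ a fresh split.
>
> In each round, every node $k$ does the following in parallel:
>
> 1. send $u_{kl}:=W_{kl}v_k+p_{kl}$ to each $l\in\mathcal N_k$
> 2. set $v_k':=\sum_l u_{lk}$
> 3. draw a fresh split and set $p_{kl}:=\theta\,(W_{kl}v_k'-u_{lk})+\sqrt{1-\theta^2}\,\zeta_{kl}$
> 4. draw $\Delta x_{[k]}$ from the density proportional to $\exp(-\mathscr G_k(\,\cdot\,;v_k',x_{[k]}))$
> 5. set $x_{[k]}:=x_{[k]}+\Delta x_{[k]}$ and $v_k:=v_k'+KA_{[k]}\Delta x_{[k]}$

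**Data-local subproblems.** The function in Step 4 is the CoLa subproblem with its default parameters:
$$\mathscr G_k(\Delta x_{[k]};v,x_{[k]}):=\tfrac1Kf\big(v+KA_{[k]}\Delta x_{[k]}\big)+\sum_{i\in\mathcal P_k}g_i(x_i+\Delta x_i).$$
Step 4 is thus a Bayesian linear regression on the node's own columns.

**Algorithm description.** For $\theta=0$, SoDa differs from CoLa in two ways: messages carry zero-sum noise, and subproblems are sampled instead of minimized. For $\theta>0$, a node that receives less than the proportional share from a neighbor sends that neighbor more in the next round. Flows along edges then persist, and information travels as a wave.

**Elasticity and fault tolerance.** A node may skip Step 4, or replace it by any Markov kernel that preserves the local density. For $\theta=0$ the graph may also be directed and change in every round. The posterior remains invariant provided these choices do not depend on the state (Appendix D.1).

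## 3 On the convergence of SoDa

The decentralized objective of [1] is
$$\mathcal H(x,\{v_k\}):=\frac1K\sum_kf(v_k)+\sum_ig_i(x_i).$$
Let $\mathcal Z:=\{z\in(\mathbb R^d)^K:\sum_kz_k=0\}$. The matrices $W$, $L:=I-W$ and $S:=I-W^2$ act on $\mathcal Z$ through the node index and are positive definite there. Define
$$q_k:=\frac{v_k-Ax}{\sqrt{K\tau}},\qquad m_k:=\frac{\sum_lp_{lk}}{\sqrt{K\tau}},\qquad (Cx)_k:=\frac{KA_{[k]}x_{[k]}-Ax}{\sqrt{K\tau}},\qquad y:=q-Cx.$$
Let $\hat\pi$ be the law under which $x\sim\pi$, $q\sim N(0,I)$ and $m\sim N(0,S)$ are independent, with both Gaussians on $\mathcal Z$. Proofs are in the appendix.

**Lemma 1 (Exactness).** *After every round, $q,m\in\mathcal Z$ and*
$$\mathcal H(x,\{v_k\})=F(x)+\tfrac12\|q\|^2.$$
*For every $\theta$, the state $(x,q,m)$ is a Markov chain with invariant law $\hat\pi$.*

Our rates depend on the data and the graph through
$$\Gamma:=I+CQ^{-1}C^\top\ \text{ on }\mathcal Z,\qquad \kappa:=\|\Gamma\|-1,\qquad \Lambda:=\lambda_{\max}(S^{-1}\Gamma).$$

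**Proposition 1.** *We have $1+\kappa\le\Lambda\le(1+\kappa)/(1-\beta)$. Moreover:*

*(a) If $Q\succeq\mu I$, then $\kappa\le K\sigma_{\max}/(\tau\mu)$.*

*(b) If $A^\top A/\tau\preceq D\preceq\rho Q$ for a diagonal matrix $D$, then $\kappa\le K\rho$ and $\Lambda\le t_{\rm hit}(1+\rho)$. Here $t_{\rm hit}$ is the largest expected hitting time of the random walk $W$.*

The bound in (a) is the condition number that appears in the linear rate of CoLa.

### 3.1 Linear rate from a cold start

Let $\hat\pi_t$ be the law of the state after $t$ rounds, and let $R_2:=\log(1+\chi^2)$ be the Rényi divergence of order two.

**Theorem 1 (No memory).** *Under Assumption 1, Algorithm 1 with $\theta=0$ satisfies $R_2(\hat\pi_T\|\hat\pi)\le\varepsilon$ for $\varepsilon\in(0,1)$ as soon as*
$$T\ge1+2\Lambda\log\frac{\Lambda\,(Kd+\mathbb E_\pi[x^\top Qx])}{\varepsilon}.$$

### 3.2 Additive network cost

Let $\mathcal T$ be the transition operator on mean-zero functions in $L^2(\hat\pi)$. The *relaxation time* is $t_{\rm rel}:=\min\{t:\|\mathcal T^t\|\le\frac12\}$. It bounds the number of rounds per effective sample. Indeed, $\sum_{t\ge0}\|\mathcal T^t\|\le2t_{\rm rel}$, so at stationarity every square-integrable statistic $h$ satisfies
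$$\operatorname{Var}\Big(\sum_{t<T}h(x^{(t)},q^{(t)},m^{(t)})\Big)\le4\,t_{\rm rel}\,T\operatorname{Var}(h).\tag{1}$$

**Theorem 2 (Main result).** *Suppose Assumption 1 holds. Let $\theta\in[0,1)$, $\omega:=1-\theta$, and*
$$M:=2\kappa+\frac{42}{\omega}+10\,\omega\Lambda.$$
*Then $\|\mathcal T^t\|^2\le e^{1-t/(3M)}$. Consequently $t_{\rm rel}\le8M$, and from any initial law*
$$\chi^2(\hat\pi_t\|\hat\pi)\le e^{1-t/(3M)}\chi^2(\hat\pi_0\|\hat\pi).$$
*In particular,*
$$M=2\kappa+52\sqrt\Lambda\quad\text{for }\omega=\Lambda^{-1/2},\qquad\quad M\le44(1+\kappa)+\frac{10}{1-\beta}\quad\text{for }\omega=\frac1{1+\kappa}.$$

The second choice requires no knowledge of the topology. Upper bounds on $\kappa$ and $\Lambda$ may be used throughout in place of their values. Since $\hat\pi$ does not depend on $\theta$, one can reach $\chi^2\le1$ with Theorem 1 and then switch the memory on. Appendix D.2 reduces this one-time burn-in to $O((1+\kappa)/\sqrt{1-\beta})$ rounds, up to a logarithm.

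### 3.3 Matching lower bound

**Theorem 3 (Gaussian posteriors).** *Let $\pi$ be Gaussian with precision matrix $Q$. For every dataset, partition, graph and $\theta\in[0,1)$,*
$$t_{\rm rel}\ge\max\Big\{\frac\kappa4,\ \frac{\omega\Lambda}8,\ \sqrt{\frac\Lambda2}\Big\}.$$
*Hence $t_{\rm rel}=\Theta(\Lambda)$ for $\theta=0$, and $\min_\theta t_{\rm rel}=\Theta(\kappa+\sqrt\Lambda)$, with absolute constants.*

**Remark 1.** For Gaussian $\pi$ and $\theta=0$, the mean of SoDa follows CoLa with exact local solves. After the first round, the error in $y$ is multiplied in each round by $I-L\Gamma^{-1}$ (see the proof of Theorem 3). As $L\preceq S\preceq2L$, this matrix has spectral radius between $1-1/\Lambda$ and $1-1/(2\Lambda)$. So $\Lambda$ also determines the rate of CoLa on ridge regression. It is at most linear in $1/(1-\beta)$, whereas the general bound in [1] is quadratic.

## 4 Examples

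**Effect of graph topology.** Let every node hold the same single column $a$, with $g_i(x_i)=\mu x_i^2/2$. Then $\Gamma=I+\frac K{\tau\mu}I\otimes aa^\top$ on $\mathcal Z$. Hence $\kappa=\|A\|^2/(\tau\mu)$ and $\Lambda=(1+\kappa)/(1-\beta^2)$.

The table gives the order of the relaxation time in rounds, for $\kappa\ge1$. The baseline is the two-block Gibbs sampler with complete averaging. It needs $\Theta(\kappa)$ steps, each with one aggregation across the graph.

| Topology | Global aggregation | SoDa, $\theta=0$ | SoDa, best $\theta$ |
|---|---|---|---|
| Ring | $K\kappa$ | $K^2\kappa$ | $\kappa+K\sqrt\kappa$ |
| 2D grid | $\sqrt K\,\kappa$ | $K\kappa$ | $\kappa+\sqrt{K\kappa}$ |
| Complete | $\kappa$ | $\kappa$ | $\kappa$ |

**A bound for all graphs.** Lazy Metropolis weights have $t_{\rm hit}\le18K^2$ on every connected graph (Appendix B). Proposition 1(b) and Theorem 2 with $\omega=1/(K(1+\rho))$ then give
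$$t_{\rm rel}=O\big(K(1+\rho)\big)\quad\text{on every connected graph}.\tag{2}$$
For $\mu$-strongly convex $g_i$ one can take $\rho=\|A\|^2/(\tau\mu)$.

**Classification.** Adding one latent coefficient per training example extends the method beyond regression.

**Proposition 2.** *Let the $g_i$ be $\mu$-strongly convex with $\mu>0$, and use lazy Metropolis weights on any connected graph.*

*(a) For probit regression, SoDa with $d$ extra columns has the exact posterior as its stationary $x$-marginal, and $t_{\rm rel}=O(K(1+\|A\|^2/\mu))$.*

*(b) For logistic regression and any $\delta\in(0,1)$, SoDa with $d$ extra columns has a stationary $x$-marginal within total variation $\delta$ of the posterior, and $t_{\rm rel}=O(K(1+\|A\|^2\log(6d/\delta)/\mu))$.*

## 5 Discussion and conclusions

Read as an energy, the decentralized objective of CoLa yields an exact posterior sampler. With memory in the messages, the graph contributes only an additive term to its relaxation time.

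The results have limits. The rates assume exact local sampling and data partitioned by features. The lower bound concerns SoDa, and not all protocols. The additive rate is proved in $\chi^2$, and our bound on the burn-in is still multiplicative. An entropy version of Theorem 2 would remove this last limitation and is left open.

## References

[1] L. He, A. Bian, M. Jaggi. COLA: Decentralized linear learning. NeurIPS, 2018.

[2] M. Gürbüzbalaban, X. Gao, Y. Hu, L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. JMLR, 2021.

[3] M. R. Islam, L. Zhu. Decentralized proximal stochastic gradient Langevin dynamics. arXiv:2605.00723.

[4] M. Vono, N. Dobigeon, P. Chainais. Split-and-augmented Gibbs sampler. arXiv:1804.05809.

[5] P.-A. Thouvenin, A. Repetti, P. Chainais. A distributed block-split Gibbs sampler with hypergraph structure for high-dimensional inverse problems. arXiv:2210.02341.

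[6] C. Hassan, M. Sutton, A. Mira, K. Mengersen. Scalable vertical federated learning via data augmentation and amortized inference. arXiv:2405.04043.

[7] M. Feder, E. Weinstein. Parameter estimation of superimposed signals using the EM algorithm. IEEE Trans. ASSP, 1988.

[8] C. Févotte, O. Cappé, A. T. Cemgil. Efficient Markov chain Monte Carlo inference in composite models with space alternating data augmentation. IEEE SSP, 2011.

[9] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[10] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022. arXiv:2202.06386.

[11] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. NeurIPS, 2019.

[12] A. C. Maggs, V. Rossetto. Local simulation algorithms for Coulomb interactions. Phys. Rev. Lett., 2002.

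[13] M. Szegedy. Quantum speed-up of Markov chain based algorithms. FOCS, 2004.

[14] A. M. Horowitz. A generalized guided Monte Carlo algorithm. Phys. Lett. B, 1991.

[15] S. Muthukrishnan, B. Ghosh, M. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. Theory Comput. Syst., 1998.

[16] J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. Trans. AMS, 2015.

[17] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. Arch. Ration. Mech. Anal., 2023.

[18] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

[19] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. STOC, 1999.

[20] A. Eberle, F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. Probab. Theory Relat. Fields, 2024.

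[21] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[22] D. Bakry, M. Émery. Diffusions hypercontractives. Séminaire de Probabilités XIX, 1985.

[23] D. Aldous, J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. 2002.

[24] Y. Nonaka, H. Ono, K. Sadakane, M. Yamashita. The hitting and cover times of Metropolis walks. Theor. Comput. Sci., 2010.

[25] J. Albert, S. Chib. Bayesian analysis of binary and polychotomous response data. JASA, 1993.

# Appendix

## A Definitions and standard facts

For vectors we write $\|z\|_B^2:=z^\top Bz$. For functions, norms and inner products are those of $L^2(\hat\pi)$. Expectations are under $\hat\pi$ unless stated otherwise, and $\nu$ is the law of $y$ under $\hat\pi$.

**Fact 1** ([21, 22]). Let $B\succ0$, and let $V(z)-\frac12\|z\|_B^2$ be convex, possibly taking the value $+\infty$. The probability measure proportional to $e^{-V}$ satisfies $\operatorname{Var}(h)\le\mathbb E\|\nabla h\|^2_{B^{-1}}$ and $\operatorname{Ent}(h^2)\le2\,\mathbb E\|\nabla h\|_{B^{-1}}^2$.

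**Fact 2** (the forward step in [10, Appendix A.4]; see also [11]). Suppose $\nu_0$ satisfies $\operatorname{Ent}(h^2)\le2c\,\mathbb E\|\nabla h\|^2$. Then for every law $\nu_1$,
$$R_2\big(\nu_1*N(0,I)\,\|\,\nu_0*N(0,I)\big)\le\sqrt{\tfrac c{1+c}}\;R_2(\nu_1\|\nu_0).$$

**Fact 3** (Hermite expansion). Let $\xi\sim N(0,S)$. The operator $Oh(m):=\mathbb E\,h(\theta m+\sqrt{1-\theta^2}\,\xi)$ is self-adjoint on $L^2(N(0,S))$. It multiplies linear functions by $\theta$ and has norm $\theta$ on mean-zero functions.

## B Graph topology

*Proof of Proposition 1.* The first claim follows from $(1-\beta)I\preceq S\preceq I$.

The vector $Cx$ is the orthogonal projection onto $\mathcal Z$ of $(\sqrt{K/\tau}\,A_{[k]}x_{[k]})_k$. So $\|Cx\|^2\le K\sigma_{\max}\|x\|^2/\tau$, which gives (a).

For (b), let $Z\succeq0$ be a $K\times K$ matrix with $Z\mathbf 1=0$. Draw $\eta\sim N(0,Z)$, and let $x^\eta$ have blocks $\eta_kx_{[k]}$. Then
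$$\|Cx\|_Z^2=\tfrac K\tau\,\mathbb E_\eta\|Ax^\eta\|^2\le K\,\mathbb E_\eta\|x^\eta\|_D^2\le K\max_kZ_{kk}\cdot\rho\|x\|_Q^2 .$$
Taking $Z=I-\mathbf 1\mathbf 1^\top/K$ gives $\kappa\le K\rho$.

Next take $Z$ to be the pseudoinverse of $I-W$. Then $KZ_{kk}$ is the expected hitting time of $k$ from a uniform start [23, Chapter 2]. So $KZ_{kk}\le t_{\rm hit}$ and $\|Z\|\le\operatorname{tr}Z\le t_{\rm hit}$. Since $S^{-1}\preceq Z$ on $\mathcal Z$,
$$\Lambda\le\|Z\|+\|Q^{-1/2}C^\top ZCQ^{-1/2}\|\le t_{\rm hit}(1+\rho).\qquad\square$$

Lazy Metropolis weights are $W_{kl}=\frac1{3(1+\max\{d_k,d_l\})}$ on edges, where $d_k$ is the degree of $k$. The remaining mass lies on the diagonal, so $W\succeq I/3$. The hitting time bound follows the argument of [24]. With conductances $W_{kl}$, an edge has resistance at most $3(d_k+d_l)$. The degrees along a shortest path sum to at most $3K$, so every effective resistance is at most $18K$. A commute time is $K$ times the effective resistance, and thus $t_{\rm hit}\le18K^2$.

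## C Proofs

Appendix C.1 describes one round in the coordinates of Section 3. Appendix C.2 proves the Bochner inequality and the per-round estimate. Appendix C.3 deduces the theorems.

### C.1 Observations and properties

*Proof of Lemma 1.* Step 3 preserves $\sum_lp_{kl}=0$. Hence $m\in\mathcal Z$ and $\sum_lu_{kl}=v_k$, and Steps 1–2 preserve $\sum_kv_k$. Step 5 changes $\frac1K\sum_kv_k$ and $Ax$ by the same vector. Thus $\frac1K\sum_kv_k=Ax$, as in [1, Lemma 1], and $q\in\mathcal Z$. Expanding the quadratic $f$ around $Ax$ gives the formula for $\mathcal H$.

Summing the new offsets $p_{lk}$ over $l$ gives $\theta((Wv')_k-v_k)+\sqrt{1-\theta^2}\sum_l\zeta_{lk}$. Also,
$$\operatorname{Cov}\Big(\sum_l\zeta_{lk},\sum_l\zeta_{lj}\Big)=K\tau\sum_l(W_{lk}\delta_{kj}-W_{lk}W_{lj})I_d=K\tau S_{kj}I_d .$$
Steps 1–3 therefore keep $x$ fixed and act by
$$q'=Wq+m,\qquad m'=Wq'-q,\qquad m^+=\theta m'+\sqrt{1-\theta^2}\,\xi,\tag{3}$$
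with a fresh $\xi\sim N(0,S)$. Under $\hat\pi$ we have $\operatorname{Cov}(q')=W^2+S=I$, $\operatorname{Cov}(m',q')=0$ and $\operatorname{Cov}(m')=S$. So the map $\Phi:(x,q,m)\mapsto(x,q',m')$ preserves $\hat\pi$, and so does the passage from $m'$ to $m^+$.

Steps 4–5 keep $y_k=(v_k-KA_{[k]}x_{[k]})/\sqrt{K\tau}$ fixed. Under $\hat\pi$, the density of $x$ given $(y,m)$ is
$$\pi(x\mid y)\propto\exp\big(-F(x)-\tfrac12\|y+Cx\|^2\big)=e^{-\mathcal H}.\tag{4}$$
For fixed $y$, the function $\mathcal H$ is the sum of the $K$ local subproblems. So Steps 4–5 draw $x$ exactly from (4), which preserves $\hat\pi$. $\square$

Under $\Phi$, the variable $y$ moves to
$$y'=a+m,\qquad a:=Wq-Cx=Wy-LCx .$$
The vector $S^{-1/2}a$ is the image of $(Q^{1/2}x,q)$ under a linear map with squared norm
$$\|S^{-1/2}(W^2+CQ^{-1}C^\top)S^{-1/2}\|=\|S^{-1/2}\Gamma S^{-1/2}-I\|=\Lambda-1.\tag{5}$$
By Fact 1, its law satisfies the Poincaré and log-Sobolev inequalities with constant $\Lambda-1$.

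Let $Uh:=h\circ\Phi$, and let $J$ be the operator that substitutes $-m$ for $m$. By (3), $\Phi(x,q',-m')=(x,q,-m)$. So $U$ is unitary and $U^{-1}=JUJ$.

For $\varphi\in L^2(\nu)$ define
$$P\varphi:=\mathbb E[\varphi(y')\mid y],\qquad\bar\varphi(a):=\mathbb E_m\varphi(a+m),\qquad w(y):=\mathbb E[\nabla\bar\varphi(a)\mid y].$$
Gaussian integration by parts gives
$$\varphi(a+m)=\bar\varphi(a)+\langle\nabla\bar\varphi(a),m\rangle+\mathcal B\varphi,$$
where, given $(x,y)$, the remainder $\mathcal B\varphi$ is orthogonal to all affine functions of $m$. This yields the orthogonal decomposition
$$U\varphi=P\varphi+\mathcal A\varphi+\mathcal V\varphi+\mathcal E\varphi,\tag{6}$$
$$\mathcal A\varphi:=\langle w,m\rangle,\qquad\mathcal V\varphi:=\bar\varphi(a)-P\varphi,\qquad\mathcal E\varphi:=\langle\nabla\bar\varphi(a)-w,m\rangle+\mathcal B\varphi .$$
All four operators on the right of (6) are contractions. The last three terms have conditional mean zero given $y$. Moreover $\mathbb E[\mathcal V\varphi\mid y,m]=0$, $J\mathcal V=\mathcal V$ and $J\mathcal A=-\mathcal A$.

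**Lemma 2.** *$P$ is self-adjoint, and $0\preceq P\preceq(1-\frac1{2\Lambda})I$ on mean-zero functions.*

*Proof.* The pair $(q,q')$ has the law of $(W^{1/2}z+L^{1/2}z_1,\ W^{1/2}z+L^{1/2}z_2)$ for independent standard Gaussians $z,z_1,z_2$. So $y$ and $y'$ are conditionally i.i.d. given $(x,z)$. This makes $P$ self-adjoint and positive semidefinite.

For mean-zero $\varphi$, the Poincaré inequality after (5) and the expansion above give
$$\mathbb E\bar\varphi(a)^2\le(\Lambda-1)\,\mathbb E\|\nabla\bar\varphi(a)\|_S^2\le(\Lambda-1)\big(\|\varphi\|^2-\mathbb E\bar\varphi(a)^2\big).$$
Hence $\|P\varphi\|^2\le\mathbb E\bar\varphi(a)^2\le(1-1/\Lambda)\|\varphi\|^2$. $\square$

### C.2 Main lemmas

The next lemma is the key step. Its constants do not depend on the graph, and $\kappa$ enters only through the term $\mathcal V$, which local sampling removes at every round.

**Lemma 3 (Bochner inequality for a gossip step).** *For all $\varphi\in L^2(\nu)$,*
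$$\frac2{1+\kappa}\|\mathcal V\varphi\|^2+\frac12\|\mathcal E\varphi\|^2\le3\|(I-P)\varphi\|^2.$$

*Proof.* By density we may take $\varphi$ smooth with compact support. Put $V:=\|\mathcal V\varphi\|^2$ and write $\nabla\bar\varphi$ for $\nabla\bar\varphi(a)$. We bound $\mathbb E\|\nabla P\varphi\|_L^2$ from above and from below.

*Upper bound.* Fact 1 applies to (4) with $B=Q+C^\top C$. By the Woodbury identity,
$$C(Q+C^\top C)^{-1}C^\top=I-\Gamma^{-1}\preceq\tfrac\kappa{1+\kappa}I.$$
Applying Fact 1 to linear functions of $Cx$ and to $x\mapsto\bar\varphi(Wy-LCx)$ gives
$$\operatorname{Cov}(Cx\mid y)\preceq\tfrac\kappa{1+\kappa}I,\qquad V\le\mathbb E\|L\nabla\bar\varphi\|^2.\tag{7}$$
Differentiate $P\varphi(y)=\int\bar\varphi(Wy-LCx)\,\pi(dx\mid y)$, noting that (4) is an exponential family in $y$. We get
$$\nabla P\varphi=Ww+c,\qquad c(y):=-\operatorname{Cov}(Cx,\bar\varphi(a)\mid y).$$
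By Cauchy–Schwarz and (7), $\mathbb E\|c\|^2\le\frac\kappa{1+\kappa}V$.

For scalars $w,c$ and $\lambda\in[0,1)$, Cauchy–Schwarz gives $(\lambda w+c)^2\le\lambda w^2+c^2/(1-\lambda)$. Multiply by $1-\lambda$ and sum over an eigenbasis of $W$ to obtain
$$\mathbb E\|\nabla P\varphi\|_L^2\le\mathbb E\|w\|_{LW}^2+\tfrac\kappa{1+\kappa}V.\tag{8}$$
Since $S=L^2+2LW$, orthogonality and (7) give
$$\|\varphi\|^2-\|P\varphi\|^2=V+\mathbb E\|\nabla\bar\varphi\|_S^2+\|\mathcal B\varphi\|^2\ge2V+2\,\mathbb E\|\nabla\bar\varphi\|_{LW}^2+\|\mathcal B\varphi\|^2 .$$
Subtract twice (8) and use $w=\mathbb E[\nabla\bar\varphi\mid y]$:
$$\begin{aligned}\|\varphi\|^2-\|P\varphi\|^2-2\,\mathbb E\|\nabla P\varphi\|_L^2&\ge\tfrac{2}{1+\kappa}V+2\,\mathbb E\|\nabla\bar\varphi-w\|_{LW}^2+\|\mathcal B\varphi\|^2\\&\ge\tfrac2{1+\kappa}V+\tfrac12\|\mathcal E\varphi\|^2.\end{aligned}\tag{9}$$
The last step uses $S\preceq4LW$, which holds because $W\succeq I/3$.

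*Lower bound.* The increment $\Delta:=y'-y=q'-q$ has law $N(0,2L)$. It is independent of $(x,q+q')$, hence of $\bar y:=(y+y')/2$. For $\chi:=P\varphi$, the function $\Delta\mapsto\chi(\bar y+\Delta/2)-\chi(\bar y-\Delta/2)$ is odd, so it has mean zero. The Gaussian Poincaré inequality gives
$$2\langle\chi,(I-P)\chi\rangle=\mathbb E(\chi(y')-\chi(y))^2\le2\,\mathbb E\Big\|\frac{\nabla\chi(y')+\nabla\chi(y)}2\Big\|_L^2\le2\,\mathbb E\|\nabla\chi\|_L^2 .$$
The left side of (9) is therefore at most
$$\langle\varphi,[I-P^2-2P^2(I-P)]\varphi\rangle=\langle\varphi,(I-P)^2(I+2P)\varphi\rangle\le3\|(I-P)\varphi\|^2.\qquad\square$$

Decompose a mean-zero $h\in L^2(\hat\pi)$ orthogonally as
$$h=\psi+s+r,\qquad\psi:=\mathbb E[h\mid y],\qquad s:=\mathbb E[h\mid y,m]-\psi .$$
By the proof of Lemma 1, $\mathcal Th=U(\psi+Os)$, where $O$ acts on the variable $m$. Fact 3 gives $\|Os\|\le\theta\|s\|$, so
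$$\|h\|^2-\|\mathcal Th\|^2\ge\|r\|^2+\omega\|s\|^2.\tag{10}$$
To control the remaining part $\psi$, define
$$\mathcal C(h):=\langle h,\mathcal A\varphi\rangle=\langle s,\mathcal A\varphi\rangle,\qquad\varphi:=(I-P)^{-1}\psi .$$
By (6) and Lemma 2, $\|\mathcal A\varphi\|^2\le\langle\varphi,(I-P^2)\varphi\rangle\le2\langle\varphi,\psi\rangle\le4\Lambda\|\psi\|^2$. Thus
$$|\mathcal C(h)|\le2\sqrt\Lambda\,\|s\|\|\psi\|\le\sqrt\Lambda\,\|h\|^2.\tag{11}$$

**Lemma 4.** *Let $h^+:=\mathcal Th$ have parts $\psi^+,s^+,r^+$. Then*
$$\mathcal C(h^+)-\mathcal C(h)\ge\tfrac12\|\psi\|^2-(8+4\omega^2\Lambda)\|s\|^2-5\|s^+\|^2-(6+\kappa)\|r^+\|^2 .$$

*Proof.* For a mean-zero $\chi\in L^2(\nu)$, the relations $h^+=U(\psi+Os)$ and $U^{-1}\chi=JU\chi$ give
$$\langle\psi^+,\chi\rangle=\langle\psi,P\chi\rangle+\langle Os,JU\chi-P\chi\rangle,\tag{12}$$
$$\langle\psi,\chi\rangle=\langle\psi^+,P\chi\rangle+\langle s^++r^+,U\chi-P\chi\rangle.\tag{13}$$
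Put $\delta:=\psi^+-\psi$ and $N^2:=\langle\delta,(I-P)^{-1}\delta\rangle$. Subtracting (13) from (12) yields
$$\langle\delta,(I+P)\chi\rangle\le(\|s\|+\|s^++r^+\|)\,\langle\chi,(I-P^2)\chi\rangle^{1/2}.$$
Take $\chi=(I-P^2)^{-1}\delta$. The left side is then $N^2$, and the square root is at most $N$ because $P\succeq0$. Hence
$$N^2\le2\|s\|^2+2\|s^+\|^2+2\|r^+\|^2.\tag{14}$$

Now take $\chi=\varphi$ in (12) and $\chi=\varphi^+:=(I-P)^{-1}\psi^+$ in (13), and insert (6). By Fact 3, $\langle Os,\mathcal A\varphi\rangle=\theta\,\mathcal C(h)$. Functions of $(y,m)$ are orthogonal to the range of $\mathcal V$. We obtain
$$\theta\,\mathcal C(h)=-\langle\delta,\varphi\rangle-\|\psi\|^2+\langle Os,J\mathcal E\varphi\rangle,$$
$$\mathcal C(h^+)=-\langle\delta,\varphi^+\rangle+\|\psi^+\|^2-\langle s^++r^+,\mathcal E\varphi^+\rangle-\langle r^+,\mathcal V\varphi^+\rangle .$$
Since $\langle\delta,\varphi^+-\varphi\rangle=N^2$, it follows that
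$$\begin{aligned}\mathcal C(h^+)-\mathcal C(h)={}&\|\psi\|^2+\|\psi^+\|^2-N^2-\omega\,\mathcal C(h)-\langle Os,J\mathcal E\varphi\rangle\\&-\langle s^++r^+,\mathcal E\varphi^+\rangle-\langle r^+,\mathcal V\varphi^+\rangle .\end{aligned}$$
Lemma 3 gives $\|\mathcal E\varphi\|^2\le6\|\psi\|^2$ and $\|\mathcal V\varphi\|^2\le\frac32(1+\kappa)\|\psi\|^2$, and likewise for $\varphi^+$. With (11) and Young's inequality,
$$\begin{aligned}\omega|\mathcal C(h)|&\le\tfrac14\|\psi\|^2+4\omega^2\Lambda\|s\|^2,\\|\langle Os,J\mathcal E\varphi\rangle|&\le\tfrac14\|\psi\|^2+6\|s\|^2,\\|\langle s^++r^+,\mathcal E\varphi^+\rangle|&\le\tfrac12\|\psi^+\|^2+3\|s^+\|^2+3\|r^+\|^2,\\|\langle r^+,\mathcal V\varphi^+\rangle|&\le\tfrac12\|\psi^+\|^2+(1+\kappa)\|r^+\|^2 .\end{aligned}$$
These four bounds and (14) prove the lemma. $\square$

### C.3 Main theorems

*Proof of Theorem 1.* Let $\nu_t$ be the law of $y$ after $t\ge1$ rounds. Since $\theta=0$, the conditional law of $(x,m)$ given $y$ is the same as under $\hat\pi$. So $R_2(\hat\pi_t\|\hat\pi)=R_2(\nu_t\|\nu)$.

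The next value of $y$ is $a+m$, with $m\sim N(0,S)$ independent of $a$. Passing from the state to $S^{-1/2}a$ cannot increase $R_2$. By (5) and Fact 2 with $c=\Lambda-1$,
$$R_2(\nu_{t+1}\|\nu)\le(1-1/\Lambda)^{1/2}R_2(\nu_t\|\nu).$$

It remains to bound the divergence of $\nu_1=N(0,S)$. Let $\bar a:=\mathbb Ea$. Jensen's inequality gives, for the densities,
$$\nu(y)=\mathbb E\,\nu_1(y-a)\ge\nu_1(y-\bar a)\exp\big(-\tfrac12\mathbb E\|a-\bar a\|_{S^{-1}}^2\big).$$
Therefore, by (5),
$$R_2(\nu_1\|\nu)\le\|\bar a\|_{S^{-1}}^2+\tfrac12\mathbb E\|a-\bar a\|_{S^{-1}}^2\le\mathbb E\|a\|_{S^{-1}}^2\le\Lambda\big(Kd+\mathbb E\|x\|_Q^2\big).\qquad\square$$

*Proof of Theorem 2.* Let $h$ have mean zero and norm one, and let $h_t:=\mathcal T^th$ have parts $\psi_t,s_t,r_t$. By (10), $\sum_t\|r_t\|^2\le1$ and $\sum_t\|s_t\|^2\le1/\omega$. Sum Lemma 4 over $t$, and bound the two boundary terms by (11):
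$$\sum_t\|\psi_t\|^2\le4\sqrt\Lambda+\frac{26}\omega+8\omega\Lambda+12+2\kappa .$$
Using $4\sqrt\Lambda\le2/\omega+2\omega\Lambda$ and $\omega\le1$, we get
$$\sum_{t\ge0}\|h_t\|^2\le4\sqrt\Lambda+\frac{27}\omega+8\omega\Lambda+13+2\kappa\le M .$$
The terms are nonincreasing, so $\|h_T\|^2\le M/(T+1)$. With $T:=\lfloor eM\rfloor$ this gives $\|\mathcal T^T\|^2\le1/e$. Hence $\|\mathcal T^t\|^2\le e^{-\lfloor t/T\rfloor}\le e^{1-t/(3M)}$.

The bound on $\chi^2$ follows because $\chi^2(\hat\pi_t\|\hat\pi)$ is the supremum of $(\int\mathcal T^th\,d\hat\pi_0)^2$ over such $h$. The two choices of $\omega$ follow by substitution and Proposition 1. $\square$

*Proof of Theorem 3.* Consider the stationary chain and center all variables. Then $\operatorname{Cov}(y)=\Gamma$ and $\operatorname{Cov}(q,y)=I$. So the local step produces
$$q_t=\Gamma^{-1}y_t+\eta_t,$$
where the $\eta_t\sim N(0,I-\Gamma^{-1})$ are independent of each other and of the noises $\xi_t$ in (3).

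Put $\Delta_t:=y_{t+1}-y_t$. By (3), $m_t=\Delta_t+Lq_t$ and $m_t'=W\Delta_t-Lq_t$. Hence
$$\Delta_{t+1}+Lq_{t+1}=\theta W\Delta_t-\theta Lq_t+\sqrt{1-\theta^2}\,\xi_t .$$
Sum over $t<T$. The increments telescope, so up to a term bounded in $L^2$ uniformly in $T$,
$$\Gamma^{-1}\sum_{t<T}y_t=\sqrt{\tfrac{\omega}{1+\theta}}\,L^{-1}\sum_{t<T}\xi_t-\sum_{t<T}\eta_t .$$
Apply (1) to all linear functions of $y$, and let $T\to\infty$:
$$\tfrac\omega{1+\theta}\,\Gamma^{1/2}L^{-2}S\,\Gamma^{1/2}+(\Gamma-I)\preceq4\,t_{\rm rel}I .$$
Both terms on the left are positive semidefinite, and $L^{-2}S\succeq S^{-1}$. Thus $4t_{\rm rel}\ge\kappa$ and $4t_{\rm rel}\ge\omega\Lambda/2$.

Finally, choose $z\in\mathcal Z$ with $\|z\|_S^2=1$ and $\|z\|_\Gamma^2=\Lambda$. The statistic $\langle z,y\rangle$ has variance $\Lambda$, and its one-round increments have variance $2\|z\|_L^2\le2$. At lag $t_{\rm rel}$ its autocorrelation is at most $\frac12$. Therefore
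$$\Lambda\le\mathbb E\langle z,y_{t_{\rm rel}}-y_0\rangle^2\le2\,t_{\rm rel}^2 .$$
The matching upper bounds are given by Theorem 2. $\square$

## D Details regarding extensions

### D.1 Fault tolerance and time-varying graphs

The density (4) is a product over nodes. Any product of kernels that preserve its factors, including identity kernels, therefore preserves $\hat\pi$.

Let $\theta=0$, and let $W_t$ be doubly stochastic but not necessarily symmetric. Node $k$ uses the weights $(W_t)_{lk}$ both for its messages and for a fresh split drawn at the start of the round. The computation in Lemma 1 gives $q'=W_tq+m$ with an independent $m\sim N(0,I-W_tW_t^\top)$. This preserves $N(0,I)$.

If $\|W_t\|\le\beta$ on $\mathcal Z$ for all $t$, then (5) holds in each round with $W_tW_t^\top$ in place of $W^2$. So Theorem 1 holds for the law of $(x,q)$, with $(1+\kappa)/(1-\beta^2)$ in place of $\Lambda$.

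### D.2 Faster burn-in

Between two local steps, draw fresh offsets and run $T_0$ rounds with $\Delta x=0$ and $\omega=\sqrt{1-\beta}$. The effect is $q\mapsto\tilde Wq+\xi$, where $\tilde W$ is a polynomial in $W$ and $\xi$ is an independent centered Gaussian. Since $N(0,I)$ is preserved, $\operatorname{Cov}(\xi)=I-\tilde W^2$.

Apply Theorem 2 with $A=0$ to linear functions of $q$. It shows that $\|\tilde W\|\le\frac12$ on $\mathcal Z$ for some $T_0=O(1/\sqrt{1-\beta})$. The proof of Theorem 1 then applies with $\tilde W$ in place of $W$ and $\frac43(1+\kappa)$ in place of $\Lambda$. Each of its steps costs $T_0$ rounds.

### D.3 Probit and logistic regression

*Proof of Proposition 2.* Absorb the labels $\pm1$ into the rows of $A$. Suppose that each example has likelihood $\mathbb E\,\ell(v+X)$ at predictor value $v$, where $X\sim N(0,\tau)$ and $\ell$ is log-concave. The posterior is then the $x$-marginal of $e^{-\tilde F}$, where
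$$\tilde F(x,z):=\tfrac1{2\tau}\|Ax-z\|^2+\sum_ig_i(x_i)-\sum_j\log\ell(z_j).$$
This is problem (A) with data matrix $[A,-I]$ and $b=0$. The new columns may be given to any nodes. Take the quadratic forms
$$Q:\ \mu\|x\|^2+\tfrac1\tau\|Ax-z\|^2,\qquad\quad D:\ \tfrac2\tau\big(\|A\|^2\|x\|^2+\|z\|^2\big).$$
Since $\|z\|^2\le2\|Ax-z\|^2+2\|A\|^2\|x\|^2$, Proposition 1(b) holds with $\rho=\max\{4,6\|A\|^2/(\tau\mu)\}$, and (2) applies.

*(a)* Take $\tau=1$ and $\ell=\mathbf 1_{[0,\infty)}$, as in [25].

*(b)* Let $\sigma(v):=1/(1+e^{-v})$, and let $X,Y\sim N(0,\tau)$ be independent. Set
$$\tau:=\frac1{64\log(6d/\delta)},\qquad\ell(v):=\mathbb E\big[\sigma(v+\mathrm iY)\,\mathbf 1_{|Y|\le1/4}\big].$$
The function $\ell$ is real by the symmetry of $Y$. We check that it is log-concave and that $\mathbb E\,\ell(v+X)$ is close to $\sigma(v)$.

Put $u:=\sigma(v)\in(0,1)$. Then $\sigma(v+\mathrm iY)=u/[1-(1-u)(1-e^{-\mathrm iY})]$, and $|1-e^{-\mathrm iY}|\le\frac14$ when $|Y|\le\frac14$. So $\ell(v)$ is a positive constant times $u\,j(u)$, where $j$ is the average of the reciprocal of the bracket over $|Y|\le\frac14$. It satisfies
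$$|j-1|\le\tfrac13,\qquad|j'|\le\tfrac49,\qquad|j''|\le\tfrac8{27}.$$
Now $(\log\ell)'(v)=1-u+u(1-u)j'/j$. The derivative of this expression in $u$ is at most
$$-1+\frac{|j'|}{j}+\frac{|j''|}{4j}\le-1+\tfrac23+\tfrac19<0.$$
As $u$ increases with $v$, the function $\ell$ is log-concave.

Let $\epsilon:=e^{-1/(64\tau)}=\delta/(6d)$. The disc $|X+\mathrm iY|\le\frac14$ has probability $1-\epsilon^2$. By the mean value property of holomorphic functions, it contributes exactly $(1-\epsilon^2)\sigma(v)$ to $\mathbb E\,\ell(v+X)$.

On the rest of $\{|Y|\le\frac14\}$ we have $|\sigma(v+X+\mathrm iY)|\le\frac43\sigma(v+X)\le\frac43e^{|X|}\sigma(v)$. By Cauchy–Schwarz and $\tau\le\frac1{64}$, this region contributes at most $\frac43\sqrt2\,e^\tau\epsilon\,\sigma(v)\le2\epsilon\,\sigma(v)$ in absolute value.

Each of the $d$ likelihood factors therefore has relative error at most $3\epsilon=\delta/(2d)$. After normalization, the ratio of the approximate posterior density to the true one is at least $(1-\delta/2)e^{-\delta/2}\ge1-\delta$. The total variation distance is thus at most $\delta$. $\square$
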